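# The Possible Sets of NPMLEs for Bivariate Interval Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bivariate interval censored data, the masses that the nonparametric maximum likelihood estimator (NPMLE) assigns to the maximal intersections need not be unique. They fill out a polytope, and we determine which polytopes occur. Up to affine isomorphism, they are exactly the nonempty bounded sets $\{x\ge 0: Gx=c\}$ in which $G$ is rational and the entries of $c$ are totally real algebraic numbers. Each of them occurs already for bivariate current status data without ties. If $c$ is rational, the data can be constructed in polynomial time. As an application, we show that deciding whether the masses are unique is equivalent, under polynomial time Turing reductions, to PosSLP, the problem of deciding whether an integer given by an arithmetic circuit is positive. These results concern what can happen, and not how often it happens in random samples.

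**Key words:** Clique Matrix; Current Status Data; Maximal Intersection; Mixture Non-uniqueness; Universality.

## 1. INTRODUCTION

Suppose that a pair of event times is observed only through a rectangle that contains it, and let $R_1,\dots,R_n$ be a sample of such *observation rectangles*. The simplest case is that of *current status data*. Here each subject has one pair of inspection times $(U_i,V_i)$, and $R_i$ is the product of $(0,U_i]$ or $(U_i,\infty)$ with $(0,V_i]$ or $(V_i,\infty)$.

The NPMLE puts its mass on the *maximal intersections* $A_1,\dots,A_m$, which are the inclusion-minimal nonempty intersections of observation rectangles (Turnbull 1976; Wong and Yu 1999). The *clique matrix* $C$ has entries $C_{ji}=1_{\{A_j\subset R_i\}}$ and rows $C_j$. We identify an NPMLE with a probability vector $\hat\alpha\in\mathbb R^m$ that maximizes
$$l_n(\alpha)=\sum_{i=1}^n\log (C^T\alpha)_i .$$
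By strict concavity, the fitted probabilities $\hat p=C^T\hat\alpha$ are unique. As Maathuis (2005) points out, the equivalence class of NPMLEs is therefore
$$\mathcal E=\{\alpha\ge 0:\ \mathbf 1^T\alpha=1,\ C^T\alpha=\hat p\}. \tag{1}$$

For univariate data $\mathcal E$ is a point. For bivariate data it can be larger, which is known as *mixture non-uniqueness*. For example, two disjoint vertical strips crossing two disjoint horizontal strips give all $2\times2$ tables with margins $1/2$, so that $\mathcal E$ is a segment.

We briefly review what is known about $\mathcal E$. Gentleman and Geyer (1994) and Gentleman and Vandal (2002) give sufficient conditions for it to be a point. Liu and Vandal (2011) bound its diameter and size. We know of no work on its possible shapes, or on the complexity of deciding whether it is a point. The closest result for contingency tables is due to De Loera and Onn (2006), who represent every rational polytope by three-way tables with fixed line sums. Two-way tables with fixed margins are far more special. Moreover, in (1) the matrix must come from rectangles, and the right-hand side is chosen by the likelihood.

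In this paper we ask which polytopes can be equivalence classes of NPMLEs. A number is *totally real* if it is algebraic and all roots of its minimal polynomial are real. These numbers form a field.

**Theorem 1.** *(a) For every interval censored data set, the entries of $\hat p$ are totally real.*

*(b) Let $P=\{x\in\mathbb R^d: x\ge0,\ Gx=c\}$ be nonempty and bounded, with $G$ rational and $c$ totally real. Then there are a bivariate current status data set without ties, a numbering of its maximal intersections, and an integer $\lambda>0$ such that $\alpha\mapsto\lambda(\alpha_1,\dots,\alpha_d)$ is a bijection from $\mathcal E$ onto $P$. If $c$ is rational, the data can be constructed in time polynomial in the bit length of $(G,c)$.*

By (1) and part (a), $\mathcal E$ always has the form in part (b). Hence the theorem characterizes the equivalence classes up to affine isomorphism. Every nonempty rational polytope occurs. A trapezoid occurs if and only if the ratio of its parallel sides is totally real, so the ratio $\sqrt2$ is possible and $\sqrt[3]2$ is not.

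The construction also leads to the complexity of mixture uniqueness. An instance of *PosSLP* is a program that starts with $v_0=1$ and defines each of $v_1,\dots,v_K$ as the sum, difference or product of two earlier values. The question is whether $v_K>0$. We know of no polynomial time algorithm for it. Such an algorithm would also compare sums of square roots of integers in polynomial time (Allender et al. 2009).

**Theorem 2.** *The following problems are equivalent to PosSLP under polynomial time Turing reductions.*

*(a) Decide whether $\mathcal E$ is a point, for bivariate current status data or for general bivariate interval censored data.*

*(b) Decide whether some NPMLE gives positive mass to a specified maximal intersection, for either of these data types or for univariate interval censored data.*

*Moreover, for some constant $c_0>0$ there are univariate data sets of arbitrarily large size $n$ whose NPMLE has a positive mass below $2^{-2^{n^{c_0}}}$.*

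Theorem 1(a) is an instance of the known reality of critical points of products of real linear forms (Varchenko 1995); the new part is the converse. Simulating a circuit with very small numbers is a familiar device in hardness proofs (Etessami and Yannakakis 2010). The algorithm for Theorem 2 uses Newton's method as in Allender et al. (2009), and discards constraints one at a time as in Tardos (1986).

We prove Theorem 1 in Section 2 and Theorem 2 in Section 3. Section 4 treats data of higher dimension.

## 2. POLYTOPES OF NPMLES

We use the usual optimality criterion (Gentleman and Geyer 1994). For a probability vector $\alpha$ with $p=C^T\alpha>0$, let
$$D_j=\sum_{i=1}^n C_{ji}/p_i . \tag{2}$$
Then $\sum_j\alpha_jD_j=n$. By concavity, $\alpha$ is an NPMLE if and only if $D_j\le n$ for all $j$, or equivalently, $D$ is maximal at every $j$ with $\alpha_j>0$. In that case *every* NPMLE vanishes where $D_j<n$. It also follows that $\hat p_i\ge1/n$.

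The construction has four steps. We produce the numbers $c$ with a univariate NPMLE and put the equations of $P$ in a normal form. We then express them through cumulative sums of a two-way table. Finally, we choose data that enforce these sums.

### 2.1 Totally real numbers

*Proof of Theorem 1(a).* Let $S$ be the support of an NPMLE $\hat\alpha$, and let $\sigma$ be a field automorphism of $\mathbb C$. Put $a_j=\sigma(\hat\alpha_j)$ and $p_i=\sigma(\hat p_i)$. Then $p_i=\sum_{j\in S}a_jC_{ji}$, and $\sum_iC_{ji}/p_i=n$ for $j\in S$. Hence
$$-\sum_i\frac{(\operatorname{Im}p_i)^2}{|p_i|^2}=\sum_i\operatorname{Im}p_i\,\operatorname{Im}\frac1{p_i}=\sum_{j\in S}\operatorname{Im}a_j\,\operatorname{Im}\sum_i\frac{C_{ji}}{p_i}=0 .$$
So $p$ is real. A number that is transcendental, or algebraic with a non-real conjugate, is moved off the real line by some automorphism. ∎

Consider univariate observations $(t_i,t_j]$ whose distinct endpoints are $t_0<\dots<t_r$. We call the data *reduced* if each of $t_1,\dots,t_{r-1}$ occurs both as a left and as a right endpoint. The maximal intersections are then the intervals $(t_{k-1},t_k]$. Their NPMLE masses $\beta_1,\dots,\beta_r$ are unique, because an observation $(t_i,t_k]$ determines $\hat F(t_k)$ from $\hat F(t_i)$ and $\hat p$. Only the order of the endpoints matters, so we may relabel them as $t_k=k$.

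**Lemma 1.** *Given finitely many totally real numbers, there is a reduced univariate data set such that each of them is a rational linear combination of $\beta_1,\dots,\beta_r$.*

*Proof.* Take one of the numbers. After an invertible rational affine change, its monic minimal polynomial $f$ has all its roots $\theta_1,\dots,\theta_e$ in $(0,1)$. Choose rational numbers $\rho_k$ with
$$0<\rho_0<\theta_1<\rho_1<\dots<\theta_e<\rho_e<1,$$
and let $g(x)=\prod_k(x-\rho_k)$. Then
$$\frac{f(x)}{g(x)}=\sum_{k=0}^e\frac{w_k}{x-\rho_k},\qquad w_k=\frac{f(\rho_k)}{g'(\rho_k)} .$$
The $w_k$ are rational. They are positive, since numerator and denominator both have sign $(-1)^{e-k}$.

For all $i$ and $k$, observe the interval between $\theta_i$ and $\rho_k$ with weight $w_k$. Regard the log likelihood as a function of the values of the distribution function $F$ at the interior endpoints, with $F(0)=0$ and $F(1)=1$. At $F(t)=t$, its partial derivatives with respect to $F(\theta_i)$ and $F(\rho_k)$ are
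$$\sum_k\frac{w_k}{\theta_i-\rho_k}=0\qquad\text{and}\qquad \sum_i\frac{w_k}{\rho_k-\theta_i}=\frac{w_kf'(\rho_k)}{f(\rho_k)} .$$
The second number is rational. We can therefore cancel it by observing $(0,\rho_k]$ and $(\rho_k,1]$ with suitable positive rational weights.

Do this for each of the given numbers, pool the observations, and clear denominators in the weights. The data are reduced, and $F(t)=t$ is a critical point of the concave log likelihood. Thus each $\theta_i$ is a partial sum of the $\beta_k$. Since $\sum_k\beta_k=1$, we can undo the affine changes. ∎

### 2.2 Interval systems

For $y\in\mathbb R^q$ and an index interval $I=(i,j]$ with $0\le i\le j\le q$, write $y(I)=y_{i+1}+\dots+y_j$. Put $\tau=4$. An *interval system* over a probability vector $\beta\in\mathbb R^r$ is a set
$$Y=\Big\{y\in\mathbb R^q:\ y\ge0,\ \ \sum_jy_j=\tau,\ \ y_k=\beta_k\ (k\le r),\ \ y(I_t)=y(J_t)\ (1\le t\le T)\Big\},$$
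where $I_t$ and $J_t$ are index intervals, possibly empty.

**Lemma 2.** *Let $P=\{x\in\mathbb R^d:x\ge0,\ Gx=H\beta\}$ be nonempty and bounded, with $G$ and $H$ rational. From $(G,H)$ one can construct in polynomial time an integer $L\ge0$ and an interval system $Y$ over $\beta$ such that $y\mapsto2^L(y_{r+1},\dots,y_{r+d})$ is a bijection from $Y$ onto $P$.*

*Proof.* We may assume that $G$ and $H$ are integral. Start with the variables $\beta$ and $d$ further variables $x'$. Interval equations allow the following operations.

- To copy a variable, append a new one and equate the two.
- To add variables, append adjacent copies of them, and then a variable equal to the sum of the copies.
- To halve a variable, append two adjacent variables that are equal and sum to it.

Each appended variable is determined by the earlier ones and is automatically nonnegative. Nonnegative integer multiples are obtained by doubling and adding.

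Form $2^{-L}\beta$ by halving $L$ times. In each equation of $Gx'=H2^{-L}\beta$, move the negative terms to the other side, form the two sides, and equate them. The solutions correspond to $x'\in2^{-L}P$.

The variables $\beta$ sum to 1, and those introduced by halving sum to less than 2. The others sum to $2^{-L}$ times a quantity that does not depend on $L$. By Cramer's rule for the vertices of $P$, this quantity is bounded by a number of polynomial bit length. So a polynomially large $L$ makes the total at most 4. A last slack variable makes it equal to $\tau$. ∎

### 2.3 Building the table

Fix an interval system $Y$, and let $h=q+1$ and $M=(T+1)h$. We consider nonnegative tables $\nu=(\nu_{ab})_{0\le a,b\le M}$, where $a$ is the column and $b$ is the row. Their cumulative sums are
$$F_\nu(u,v)=\sum_{a\le u,\ b\le v}\nu_{ab}.$$
For $0\le t\le T$, we call the indices $th+1,\dots,th+q$ *band* $t$.

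The idea is to store $y$ in each band of row 0, and $y$ in reverse order in each band of column 0. Where two bands cross, we can then read interval sums of $y$ from $F_\nu$, up to an offset that is constant on the crossing. On crossings with band 0 we fix the offset, which lets us force all copies of $y$ to agree. On the crossing of the two bands $t\ge1$ we leave it free, and prescribe two values of $F_\nu$. This imposes equation $t$.

Let $\gamma_{ts}=(t+s+2ts)\tau$. Let $Q$ be the set of nonnegative tables that satisfy $\nu_{k0}=\beta_k$ for $1\le k\le r$, and
$$
\begin{aligned}
&\text{(A)}\quad F_\nu(th,sh)=\gamma_{ts}, &&0\le t,s\le T+1,\ \text{except for }1\le t=s\le T,\\
&\text{(B)}\quad F_\nu(th+q,sh)=F_\nu(sh,th+q)=\gamma_{ts}+\tau, &&0\le t\le T,\ s\in\{0,T+1\},\\
&\text{(C)}\quad F_\nu(th+j,\,sh+q-j)=\gamma_{ts}+\tau, &&0\le j\le q,\ 0\le t,s\le T,\ ts=0,\\
&\text{(D)}\quad F_\nu(th+j,\,th+q-i)=\gamma_{tt}+\tau, &&1\le t\le T,\ (i,j]\in\{I_t,J_t\}.
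\end{aligned}
$$

**Lemma 3.** *The map $\nu\mapsto(\nu_{10},\dots,\nu_{q0})$ is a bijection from $Q$ onto $Y$.*

*Proof.* Let $y\in Y$. Put $z_{tt}=-y(I_t)$ for $1\le t\le T$, and $z_{ts}=0$ otherwise. Define $\nu^y$ by
$$\nu^y_{th+j,\,0}=y_j,\qquad \nu^y_{0,\,th+j}=y_{q+1-j}\qquad(0\le t\le T,\ 1\le j\le q),$$
$$\nu^y_{th,\,sh}=2\tau+z_{ts}-z_{t-1,s}-z_{t,s-1}+z_{t-1,s-1}\qquad(1\le t,s\le T+1),$$
with all other entries zero. At most two of the four $z$-terms are nonzero, and each has absolute value at most $\tau$. Hence $\nu^y\ge0$. Summing gives, for $0\le i,j\le q$ and arguments within the table,
$$F_{\nu^y}(th+j,\,sh+q-i)=\gamma_{ts}+z_{ts}+\tau+y((0,j])-y((0,i]). \tag{3}$$
Conditions (A)–(D) follow, so $\nu^y\in Q$.

Conversely, let $\nu\in Q$ and put $y_j=\nu_{j0}$. By (A) and (B), the columns of band $t$ have total mass $\tau$, and they have mass $\tau$ in row 0. Hence they vanish outside row 0. Likewise, the rows of each band vanish outside column 0. It follows that
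$$F_\nu(th+j,\,sh+k)=F_\nu(th,sh)+f_t(j)+g_s(k)\qquad(0\le j,k\le q),$$
where $f_t(j)=\sum_{i=1}^j\nu_{th+i,0}$ and $g_s(k)=\sum_{i=1}^k\nu_{0,sh+i}$.

By (A) and (C), $f_t(j)+g_s(q-j)=\tau$ whenever $ts=0$. Therefore $f_t(j)=y((0,j])$ and $g_s(q-j)=\tau-y((0,j])$ in all bands. Now (D) says that
$$y(I_t)=\gamma_{tt}-F_\nu(th,th)=y(J_t).$$
Thus $y\in Y$, and $F_\nu$ is given everywhere by (3). So $\nu=\nu^y$. ∎

### 2.4 Building the data

**Lemma 4.** *Let $\beta$ be the NPMLE of a reduced univariate data set of size $n_1$, and let $Y$ be a nonempty interval system over $\beta$. In time polynomial in $n_1$, $q$ and $T$, one can construct a bivariate current status data set without ties, and an integer $W>0$, such that $W$ times a coordinate projection maps $\mathcal E$ bijectively onto $Y$.*

*Proof.* We extend each $\nu\in Q$ to a table $\mu$ with columns $0,\dots,M+1$ and rows $-r,\dots,M+1$. First move the entry $\beta_k$ from $(k,0)$ to $(k,-k)$, for $k=1,\dots,r$. Next, fill the last row and column so that every other row and column has sum $\gamma_{T+1,T+1}$, the total mass of $\nu$. Put zero in their common corner. Then $\mu\ge0$, and its margins are positive integers that do not depend on $\nu$. Let $W$ be its total mass.

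Identify cell $(a,b)$ with $(a,a+1]\times(b+r,b+r+1]$. An inspection at the upper right corner of cell $(u,v)$ divides the cells into four *quadrants at $(u,v)$*, according to whether $a\le u$ and whether $b\le v$. Let $\Omega$ consist of the arguments of $F_\nu$ in (A)–(D), together with
$$(a,M+1)\ \ (0\le a\le M),\qquad (M+1,b)\ \ (-r\le b\le M),$$
$$(k-1,-k)\ \ (1\le k\le r),\qquad (r,0),\qquad (M,-1).$$
The lower left quadrants at the points in the last line have mass 0, 1 and 1, respectively. Since the margins are fixed, every quadrant $R$ at a point of $\Omega$ has an integer mass $\mu(R)$ that does not depend on $\nu$.

Let $R^*=\{a\le M,\ b\le-1\}$. The data consist of:

1. $n_1^2\mu(R)$ copies of each quadrant $R$ at each point of $\Omega$;
2. $n_1\mu(R)$ copies of each of the three quadrants $R\ne R^*$ at $(M,-1)$;
3. the quadrant $\{a\le j,\ b\le-i-1\}$, once for each univariate observation $I=(i,j]$.

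The quadrant in group 3 has mass $\beta(I)\ge1/n_1$.

All margins are positive, so the quadrants at the points $(a,M+1)$ and $(M+1,b)$ cut out every cell. Also, every nonempty intersection of observations contains a cell. Hence the maximal intersections are exactly the cells.

We now evaluate $D/W$ from (2) at $\alpha=\mu/W$. At a given cell, it is the sum of $1/\mu(R)$ over the observations $R$ that contain the cell.

Group 1 contributes $n_1^2$ for each point of $\Omega$ at which the quadrant containing the cell has positive mass. This is at most $n_1^2|\Omega|$, with equality on the support of $\mu$. Outside $R^*$, groups 2 and 3 together contribute exactly $n_1$. At a cell $(a,-k)$ of $R^*$, they contribute the sum of $1/\beta(I)$ over the observations $I=(i,j]$ with $i<k$ and $j\ge a$. There are three cases.

- If $a=k$, the sum is at most $n_1$, with equality when $\beta_k>0$. This is the criterion (2) for the univariate data.
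- If $a>k$, the sum is less than $n_1$, because an interval with right endpoint $k$ is no longer counted.
- If $a<k$, the sum is at most $n_1^2$. But the cell lies in the quadrant of mass zero at $(k-1,-k)$, so group 1 contributes at most $n_1^2(|\Omega|-1)$.

Thus $D/W\le n_1^2|\Omega|+n_1$, with equality on the support of $\mu$. So $\mu/W$ is an NPMLE for every $\nu\in Q$.

Conversely, let $\mu'/W$ be any NPMLE. It agrees with $\mu/W$ on all observation rectangles. Since the total masses agree, it does so on all quadrants at points of $\Omega$, including those of mass zero. By the three cases, its mass in $R^*$ lies in the cells $(k,-k)$. Group 3 and univariate uniqueness give $\mu'_{k,-k}=\beta_k$. The point $(r,0)$ then gives $\mu'_{k0}=0$ for $k\le r$.

Delete the last row and column of $\mu'$, and move the entries $\beta_k$ back to row 0. The result is a table $\nu'\in Q$, and the margins show that $\mu'$ is its extension. Together with Lemma 3, this proves the bijection. The sample size is $W(n_1^2|\Omega|+n_1)$, which is polynomial.

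To remove ties, move each inspection point into its own rectangle by less than $1/2$ in each coordinate, so that all inspection times become distinct. Rectangles that shared a cell still share its center, and disjoint rectangles remain disjoint. Pairwise intersecting rectangles have a common point, so the clique matrix is unchanged. ∎

*Proof of Theorem 1(b).* By Lemma 1, we can write $c=H\beta$ with $H$ rational. Apply Lemmas 2 and 4, and take $\lambda=2^LW$. If $c$ is rational, replace Lemma 1 by the single observation $(0,1]$, for which $\beta=1$. All steps then take polynomial time. ∎

In the simulation model of Maathuis (2005), the event and inspection times are independent exponential variables. Every ordering of the inspection times, with every pattern of responses, then has positive probability. Hence each polytope in Theorem 1(b) occurs with positive probability in that model, for a suitable sample size.

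## 3. COMPLEXITY OF MIXTURE UNIQUENESS

### 3.1 Computing with a univariate NPMLE

**Lemma 5.** *From an instance of PosSLP, one can construct in polynomial time a reduced univariate data set and an index $k$ such that $\beta_k>0$ if and only if $v_K>0$.*

*Proof.* By extending the program to compute $2v_K-1$, we may assume that $v_K\ne0$.

*Step 1: a circuit of squares.* Let $T=K+2$, and let $L$ be chosen later. We build a circuit with layers $0,\dots,L+T$. Layer 0 is one node with value 1. A node $j$ in a later layer has value
$$s_j=\sum_ia_{ij}s_i^2,\qquad a_{ij}\in\mathbb Z,\quad\sum_i|a_{ij}|\le8,$$
where $i$ ranges over the preceding layer. Layers $1,\dots,L$ are single nodes with coefficient 1.

For $0\le k\le K$, layer $L+1+k$ holds the numbers $\lambda_k(v_a\pm v_b)$ for $a,b\le k$, where $\lambda_0=1$ and $\lambda_{k+1}=4\lambda_k^2$. This is possible because $4\lambda_k^2v_av_b$ is a difference of two squares from that layer. As $v_0=1$, each $\lambda_{k+1}v_a$ with $a\le k+1$ is then a signed sum of at most four such squares. The last layer is one node $o$ with value $\lambda_{K+1}v_K$.

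By duplicating nodes of layers $L+1,\dots,L+T-1$, we arrange that each node has only nonnegative outgoing coefficients (a *plus node*) or only nonpositive ones (a *minus node*). We count $o$ as a plus node. Number the nodes $1,\dots,N$, taking first the plus nodes by increasing layer and then the minus nodes by decreasing layer. Then node 1 is layer 0, we have $N=L+O(T^3)$, and $a_{ij}(j-i)\ge0$ always.

*Step 2: the data.* Let $\ell=2N+1$. If $i$ is in the layer preceding $j$, put
$$w_{ij}=w_{ji}=a_{ij}(j-i)(\ell-i-j)\ge0 .$$
For all other pairs put $w_{ij}=0$. Let $w_j=\sum_iw_{ij}$ and $\kappa=1+\max_jw_j$, and define the positive integers
$$g_j=\kappa(\ell-j)(\ell-2j)-w_j,\qquad h_j=\kappa j(\ell-2j)-w_j .$$
We take the following weighted intervals, and also their mirror images under $t\mapsto\ell-t$.

| interval | weight | range |
|---|---|---|
| $(i,j]$ | $w_{ij}(j-i)^2$ | $1\le i<j\le N$ |
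| $(i,\ell-j]$ | $w_{ij}(\ell-i-j)^2$ | $1\le i<j\le N$ |
| $(0,j]$ | $g_jj^2$ | $1\le j\le N$ |
| $(j,\ell]$ | $h_j(\ell-j)^2$ | $1\le j\le N$ |
| $(0,1]$ | an additional $\varepsilon$ | |

Here $1/\varepsilon$ will be an integer of size $N^{O(1)}$. Dividing all weights by $\varepsilon$ gives a reduced data set of size $N^{O(1)}$.

Let $F^*$ maximize the log likelihood subject only to $F(0)=0$, $F(\ell)=1$ and positive increments over the observed intervals. Monotonicity is not imposed yet. The domain is bounded, and the objective is strictly concave and tends to $-\infty$ at the boundary. So $F^*$ exists, is unique, and is symmetric. Write $\ell F^*(j)=j+x_j$ and $\ell F^*(\ell-j)=\ell-j-x_j$ for $1\le j\le N$.

*Step 3: the likelihood equations.* Let $\Phi$ be half the weighted log likelihood, as a function of $x$. Then
$$\partial_j\Phi=\sum_iw_{ij}\Big[\frac{(j-i)^2}{j-i+x_j-x_i}-\frac{(\ell-i-j)^2}{\ell-i-j-x_i-x_j}\Big]+\frac{g_jj^2}{j+x_j}-\frac{h_j(\ell-j)^2}{\ell-j-x_j}+\frac{\varepsilon1_{\{j=1\}}}{1+x_1}.$$
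For $|x_i|,|x_j|\le1/4$, the bracket equals
$$-(\ell-2j)-2x_j+\frac{(\ell-2j)\,x_i^2}{(j-i)(\ell-i-j)}+O(|x_i|^3+|x_ix_j|+x_j^2), \tag{4}$$
with an absolute constant. Note that the terms linear in $x_i$ have cancelled. Furthermore,
$$g_jj-h_j(\ell-j)=w_j(\ell-2j),\qquad g_j+h_j+2w_j=\kappa\ell(\ell-2j). \tag{5}$$

The first identity gives $\nabla\Phi(0)=(\varepsilon,0,\dots,0)$. The intervals $(0,j]$ make the Hessian of $\Phi$ at most $-\ell^{-2}I$ throughout the domain. Hence the maximizer satisfies $\varepsilon x_1\ge\ell^{-2}\|x\|^2>0$, so that
$$x_1>0,\qquad\|x\|\le\ell^2\varepsilon .$$

Put $y=x/(\kappa\ell)$. Let $\xi_t$ be the largest $|y_j|$ in layer $t$, with $\xi_{L+T+1}=0$. Suppose that $\ell^2\varepsilon\le1/4$. For $j$ in layer $t\ge1$, equations (4), (5) and $\partial_j\Phi=0$ give
$$y_j=\sum_ia_{ij}y_i^2+E_j,\qquad|E_j|\le\Lambda\,(\xi_{t-1}^3+\xi_{t-1}\xi_t+\xi_t^2+\xi_{t+1}^2). \tag{6}$$
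Here $\Lambda$ is a fixed positive integer power of $N$, which does not depend on $\varepsilon$. We choose $\varepsilon=1/(200\Lambda\ell^2)$, so that $\xi_t\le1/(200\Lambda)$ for all $t$.

*Step 4: the errors.* If $\xi_{t+1}\le\xi_t$, then (6) gives
$$\xi_t\le\Big(8+\frac1{200}\Big)\xi_{t-1}^2+\frac3{200}\,\xi_t .$$
By induction from the last layer backwards, it follows for all $t\ge1$ that
$$\xi_t\le9\xi_{t-1}^2\le\xi_{t-1},\qquad|E_j|\le28\Lambda\xi_{t-1}^3 . \tag{7}$$
In layers $1,\dots,L$, each value of $y$ is therefore between half and twice the square of the preceding one. So the value $\eta$ in layer $L$ satisfies $0<\eta\le2^{-2^L}$.

For $j$ in layer $L+t$, put $z_j=y_j/\eta^{2^t}$. By (7) and the definition of the circuit, both $|z_j|$ and $|s_j|$ are at most $Z=9^{2^T}$. Let $e_t$ be the largest $|z_j-s_j|$ in layer $L+t$. Then $e_0=0$, and (6) and (7) give
$$e_t\le16Ze_{t-1}+28\Lambda Z^2\eta,\qquad\text{hence}\qquad e_T\le28\Lambda Z^2(16Z)^T\,2^{-2^L}.$$
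The logarithm of the factor in front of $2^{-2^L}$ is $O(T2^T+\log L)$. So there is an absolute constant $L_0$ such that $e_T<1$ whenever $L\ge2T+L_0$. We take $L=2T+L_0$. Since $s_o$ is a nonzero integer, $x_o$ has the sign of $v_K$.

*Step 5: reading the sign.* Introduce the endpoint $o'=o-1/2$, with $o$ observations $(0,o']$ and $\ell-o$ observations $(o',\ell]$. The data remain reduced. The old values of $F^*$ do not change, and $F^*(o')=o/\ell$. The increment of $F^*$ over $(o',o]$ is $x_o/\ell$, and all its other increments between consecutive endpoints are positive.

If $x_o>0$, then $F^*$ is the NPMLE, and $(o',o]$ has positive mass. Conversely, if the NPMLE gives $(o',o]$ positive mass, then by concavity it remains optimal when the constraint $F(o')\le F(o)$ is dropped. It then equals $F^*$, so $x_o>0$. ∎

Now apply Lemma 4 to these data, with $q=r+3$ and the single equation $y_{r+1}+y_{r+2}=y_k$. The set $Y$ is a nondegenerate segment if $\beta_k>0$, and a point otherwise. Also, every NPMLE gives cell $(k,-k)$ the mass $\beta_k/W$. This proves all hardness claims in Theorem 2.

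For the last claim of that theorem, fix a program with $v_K>0$ and let $L\to\infty$. The sample size and $\kappa$ are polynomial in $L$, while $0<\beta_k=\kappa y_o\le\kappa2^{-2^L}$.

### 3.2 Finding the support

It remains to solve the problems of Theorem 2 in polynomial time with a PosSLP oracle. By Allender et al. (2009), it suffices to solve them with polynomially many exact arithmetic operations and comparisons, regardless of the length of the numbers involved. We assume that $C$ has been computed, and "polynomial" refers to $m+n$.

Let $\psi(u)=\sum_i\log u_i$ and $\hat u_i=1/(n\hat p_i)$. We call $1-C_ju$ the *slack* of row $j$ at $u$. Let $S^*$ be the set of rows with zero slack at $\hat u$. By (2), $\nabla\psi(\hat u)=nC^T\hat\alpha$ is a nonnegative combination of these rows, and $\hat u$ maximizes $\psi$ over
$$U=\{u:\ u\ge\mathbf 1/n,\ Cu\le\mathbf 1\}\subset[1/n,1]^n .$$
We use three tools.

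*Projection.* A rational point $w$ can be projected onto a nonempty polyhedron, given by rational inequalities of polynomial total bit length, in polynomially many operations. This goes back to Granot and Skorin-Kapov (1990), and can be seen as follows. The statement that a given independent set of constraints certifies the projection is a system of linear inequalities in $(w,1)$, with integer coefficients of polynomial bit length. Frank and Tardos (1987) compute, in polynomially many operations, a vector of polynomial bit length on which all such forms have the same signs as on $(w,1)$. Solve the quadratic program for that vector (Kozlov, Tarasov and Khachiyan 1979), and use the same set of constraints for $w$.

The map $u\mapsto u+n^{-2}\nabla\psi(u)$, followed by projection onto $U$, fixes $\hat u$. It contracts $U$ by the factor $1-n^{-2}$, since $0\le1-(nu_i)^{-2}\le1-n^{-2}$. Starting with a projection onto $U$, we can therefore reduce the error of any approximation of $\hat u$ by any factor of polynomial bit length. We call this *refining*.

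*Newton's method.* Let $V$ be an affine space, and let $w\in V$ be positive. The Newton decrement $\lambda(w)$ is the maximum of $\nabla\psi(w)\cdot e$ over directions $e$ of $V$ with $\sum_i e_i^2/w_i^2\le1$. If $\lambda(w)\le1/4$, then $\psi$ has a maximizer on $V$ within distance $2\lambda(w)\max_iw_i$ of $w$, and a Newton step reduces the decrement to at most $2\lambda(w)^2$ (Nesterov 2004, Section 4.1).

*Separation.* Suppose that a nonzero real number is the only solution of an existential formula of polynomial length, built from integer polynomials of bounded degree. By quantifier elimination, its absolute value is at least $\omega=2^{-2^b}$ for a polynomially large $b$ (Basu, Pollack and Roy 2006, Chapter 14). By (2), this applies to the nonzero slacks at $\hat u$ and to the nonzero coordinates of the vertices of $\mathcal E$. We compute $\omega$ by repeated squaring.

For a set $S$ of rows, let $V_S$ be the set of points where all their slacks vanish. By Cramer's rule, there is a number $B\ge100n$ of polynomial bit length with the following property. If the slacks in $S$ at a point have absolute value at most $\delta\le1/B$, then $V_S$ is nonempty and lies within distance $B\delta$ of that point. We take $b$ so large that $\omega\le1/B$.

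We maintain a set $S\supset S^*$, which initially contains all rows. Let $\delta$ be the largest slack in $S$ at $\hat u$. Each round either removes a row outside $S^*$ or detects that $\delta=0$.

First refine to a point $u$ within $B^{-5}$ of $\hat u$. A row of $S$ whose slack at $u$ exceeds $B^{-4}$ is not in $S^*$, and we remove it.

If there is no such row, then $\delta\le2B^{-4}$. Since $S\supset S^*$, the vector $\nabla\psi(\hat u)$ is orthogonal to the directions of $V_S$. Hence, for positive $w\in V_S$,
$$\lambda(w)\le\Big(\sum_i(1-w_i/\hat u_i)^2\Big)^{1/2}\le n\|w-\hat u\| .$$
At the projection of $\hat u$ onto $V_S$, this shows that $\psi$ has a maximizer $u^S$ on $V_S$ with
$$\|u^S-\hat u\|\le(4n+1)B\delta\le B^2\delta .$$
At the projection of $u$ onto $V_S$, it shows that the decrement is below $1/4$. From there, $O(b)$ Newton steps approximate $u^S$ to within $\omega^4$. Refine the result by the factor $B^4$, and call the new point $u'$. There are two cases.

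- If $\delta>0$, then $\delta\ge\omega$ and $\|u'-\hat u\|\le2B^{-2}\delta$. All slacks at $u'$ are accurate to within $\delta/4$. The largest of them in $S$ exceeds $\omega/2$ and belongs to a row outside $S^*$, which we remove.
- If $\delta=0$, then $\|u'-\hat u\|\le\omega^4$, and all slacks in $S$ at $u'$ are below $\omega/2$. We stop.

After at most $m$ rounds we know $S^*$, and we know $\hat p$ to within $\omega^3$.

Let $\mathcal C$ be the cone generated by the rows in $S^*$. Any nonnegative representation $\hat p=\sum_{j\in S^*}\alpha_jC_j^T$ is an NPMLE, because $\sum_j\alpha_j=\hat p\cdot\hat u=1$. Let $J\subset S^*$ be the set of rows that have positive mass in some NPMLE.

If $j\in J$, then some vertex of $\mathcal E$ has $\alpha_j\ge\omega$, so $\hat p-\omega C_j^T\in\mathcal C$. If $j\in S^*\setminus J$, then $C_j^T$ lies outside the smallest face of $\mathcal C$ containing $\hat p$. So there is an integer vector $z$ of polynomial bit length that is nonnegative on $\mathcal C$, with $z\cdot\hat p=0$ and $C_jz\ge1$. The distance from $\hat p-\omega C_j^T$ to $\mathcal C$ is then at least $\omega/\|z\|\ge\omega^2$, provided that $b$ was chosen large enough.

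The distance of a point to $\mathcal C$ is the length of its projection onto the polar cone $\{z:C_jz\le0,\ j\in S^*\}$. Our approximation of $\hat p$ therefore distinguishes the two cases, and we obtain $J$. Finally, $\mathcal E$ contains a vector that is positive on all of $J$. So $\mathcal E$ is a point if and only if the rows in $J$ are linearly independent. This completes the proof of Theorem 2. ∎

The algorithm is summarized in the appendix.

## 4. MULTIVARIATE DATA

The proof of Theorem 1(a) and the algorithm of Section 3.2 use only the clique matrix. This has two consequences for data of higher dimension.

First, the equivalence class of any interval censored data set, in any dimension, is affinely isomorphic to that of a bivariate current status data set. Additional event times or inspection times produce no new polytopes.

Second, in each fixed dimension the clique matrix can be computed in polynomial time, using the multivariate HeightMap algorithm of Maathuis (2005). Bivariate data can be embedded in higher dimensions by giving all observations the same interval in each extra coordinate. Hence deciding mixture uniqueness is equivalent to PosSLP in every fixed dimension of at least two.

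## APPENDIX: PSEUDO CODE

**Algorithm 1:** ExactSupport($C$)

*Input:* an $m\times n$ clique matrix. *Output:* the union $J$ of the supports of the NPMLEs, and whether $\mathcal E$ is a point.

```
S := {1,...,m}
loop
    u := approximation of û within B^(-5), by refining
    if some row of S has slack > B^(-4) at u then
        remove that row from S
    else
        project u onto V_S
        run Newton's method on V_S to accuracy ω^4
        refine the result by the factor B^4, giving u'
        j := a row of S with largest slack at u'
        if that slack is > ω/2 then remove j from S
        else exit loop
p_i := 1/(n u'_i) for i = 1,...,n
J := {j in S : distance from p − ω C_j to cone(rows in S) is < ω^2/2}
return J, and whether the rows in J are linearly independent
```
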